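# Near-Optimal Teaching of a Forgetful Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Hunziker et al. (NeurIPS 2019) study how to teach $n$ concepts in $T$ rounds, one review per round, to a learner who forgets. Their guarantee for the greedy teacher depends on the instance. To our knowledge, no efficient teacher with a worst-case guarantee was known, even for the standard *half-life regression* model of memory. We give such teachers for a class of monotone memory models. If a review never weakens the memory, our teacher's average recall is within $O((\log n/n)^{1/6})$ of that of the optimal adaptive teacher, for every horizon. This yields an additive polynomial-time approximation scheme. If wrong answers may weaken the memory, the gap still vanishes when $T=o(n^2/\log n)$, and for exponential forgetting a second teacher is a constant approximation at every horizon, up to an additive $O(1/n)$. In contrast, the greedy teacher can obtain only an $O(1/n)$ fraction of the optimum.

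## 1 Introduction

Machine teaching asks how a teacher who knows the target should choose the learner's examples [GK95]. The classical theory assumes that the learner retains what it is shown. Human learners do not, so educational software relies on *spaced repetition*: it fits a model of memory to the learner's answers and uses it to schedule reviews [SM16, RLBJ16, TUD+19]. With many concepts, this schedule is hard to optimize. The concepts compete for the learner's time, all of them decay at once, and each review has a random outcome that depends on its timing.

**Teaching a forgetful learner.** Hunziker et al. [HCM+19] formalize this task as follows.

> **Problem (Teaching a Forgetful Learner).** There are $n$ concepts and $T$ rounds. The probability of recalling a concept depends on its memory state and on the time since its last review. In each round the teacher reviews one concept and sees whether the learner recalls it. The answer determines the concept's next state. The goal is to maximize the *average recall*: the expected recall probability, averaged over concepts and rounds.

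Their main example is half-life regression (HLR) [SM16]. Here recall decays exponentially, and a review of concept $i$ multiplies its half-life by $2^{a_i}$ after a correct answer and by $2^{b_i}$ after a wrong one.

They show that the general problem is NP-hard, and they bound the performance of a greedy teacher through instance-dependent submodularity and curvature parameters. For HLR, they prove high recall for identical concepts when $a=b$ is at least logarithmic in $n$ and $T$. This leaves open whether an efficient teacher can compete with the optimal adaptive one on arbitrary concepts.

**Summary of contributions.** We answer this question for *monotone* memory models, in which a stronger memory, a more recent review and a correct answer are never worse. These include HLR with any $a_i\ge b_i$, the Leitner model of [RLBJ16], and the exponential and power-law models of [TUD+19].

1. If reviews never weaken the memory (for HLR, $a_i\ge b_i\ge0$), an efficient teacher loses only $O((\log n/n)^{1/6})$ in average recall. The bound depends on neither the horizon nor the memory parameters, and it gives an additive approximation scheme (Theorem 4.1 and Corollary 4.2).
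2. For every monotone model, the loss is $O((T\log n/n^2)^{1/6})$. The threshold $T\approx n^2$ is tight for our relaxation, up to the logarithm.
3. For exponential forgetting and any horizon, an efficient teacher obtains $1/13$ of the optimal average recall, minus $1/(3n)$. If half-lives never drop below one round, it is a $3/64$-approximation with no additive loss (Theorem 5.1).

We also give HLR instances, covered by the first and third results, on which the greedy teacher has average recall $O(1/n)$ while the optimum is at least $1/4-o(1)$. Related work is discussed in Appendix A.

### 1.1 Technical Challenges and Roadmap

**A relaxation over review intervals.** A concept earns payoff between its reviews, so our linear program has one variable for each possible interval between consecutive reviews. Its solution describes independent *virtual trajectories*, one per concept, which together request at most one review per round in expectation. These trajectories cannot be sampled in advance, because they depend on the learner's answers. Section 3 shows how to generate them from the true answers while keeping the true memory at least as strong as the virtual one.

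**Rounding without being late.** Collisions cannot be resolved by skipping or postponing reviews. A late review is more likely to fail, and one failure can affect the rest of a trajectory. In Section 4 we only shorten intervals. Short intervals are collapsed into consecutive reviews, and long ones are shortened just enough to fit into *frames* whose loads concentrate. Over a very long horizon some frames will still overflow. We repair this with a *sweep* that reviews every concept once, in an order that restores all deadlines.

**Removing deadlines by a lottery.** The repair is unavailable when wrong answers cause harm. In Section 5 we instead use the memorylessness of exponential forgetting. A review after any prescribed gap can be simulated by a lottery between an immediate review and a rest with no deadline.

Proofs are given in the appendices.

## 2 Problem Definition and Notation

There are $n\ge2$ concepts and $T$ rounds. Concept $i$ has a set $S_i$ of memory states, including an *unseen* state $\bot$. It has forgetting curves $\rho_i(s,\cdot):\{1,2,\dots\}\to[0,1]$ with $\rho_i(\bot,\cdot)=0$, and update maps $U_i,D_i:S_i\to S_i\setminus\{\bot\}$. We drop the index $i$ when it is clear.

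**Reviews and payoffs.** Every concept starts in state $\bot$, with last review time $0$. In round $t$ the teacher reviews at most one concept, chosen on the basis of the past. Suppose it has state $s$ and was last reviewed in round $\ell$. The answer is correct with probability $\rho(s,t-\ell)$, and we call $t-\ell$ the *gap*. The state becomes $U(s)$ after a correct answer and $D(s)$ otherwise.

Let $s_i(t)$ and $\ell_i(t)$ be the state and last review time at the end of round $t$. As in [HCM+19], the payoff is
$$\sum_{t=1}^T\sum_{i=1}^n\rho_i\big(s_i(t),\,t+1-\ell_i(t)\big).$$
We write $\mathrm{OPT}$ for the largest expected payoff of any adaptive teacher. The average recall is the expected payoff divided by $nT$. If idle rounds are forbidden, one concept can be set aside to fill them, at an additive cost of at most $T$ in payoff.

**Memory models.** Throughout, instances are *monotone*. This means that each $S_i$ has a partial order $\preceq$, in which $\bot$ is comparable only to itself, such that:

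- **(M1)** $\rho(s,g)\le\rho(s',g')$ whenever $s\preceq s'$ and $g'\le g$.
- **(M2)** $U$ and $D$ preserve the order, and $D(s)\preceq U(s)$ for all $s$.

An instance is *reinforcing* if $s\preceq D(s)$ for all $s\ne\bot$. It is *exponential* if $\rho(s,g)=p(s)^g$ for some $p(s)\in[0,1]$.

In HLR, a state $z\in\mathbb R$ is the logarithm of the half-life, and
$$\rho(z,g)=2^{-g/2^z},\qquad U(z)=z+a,\qquad D(z)=z+b.$$
The state $U(\bot)=D(\bot)$ after the first review is a third parameter. This model is exponential. It is monotone if $a\ge b$, and reinforcing if also $b\ge0$.

The input lists the states reachable within $T$ reviews, with their updates and their curves on $\{1,\dots,T\}$. HLR has $O(T^2)$ such states per concept. We take the probabilities to be rational. Rounding them down (for exponential curves, rounding $p$) to $r$ bits preserves our assumptions and changes the value of any teacher by at most $2^{-r}\mathrm{poly}(n,T)$.

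**Technical notation.** Let $A(s,g)=\sum_{j=1}^g\rho(s,j)$. The linear interpolation of $A(s,\cdot)$ is concave, nondecreasing, $1$-Lipschitz and zero at zero. Hence, for $\beta\in(0,1]$ and positive integers $d,g$,
$$A(s,d)\ \ge\ \beta A(s,g)-\max\{\beta g-d,\,0\}.\tag{1}$$

## 3 LP Relaxation Based on Review Intervals

### 3.1 The Relaxation and Its Virtual Trajectories

A *review interval* $(t,s,g)$ records that a concept is reviewed in round $t$, is left in state $s$, and is next reviewed in round $t+g$. The value $t+g=T+1$ means that there is no further review. The initial interval has $t=0$ and $s=\bot$. Let $P_i(\cdot\mid s,g)$ put mass $\rho_i(s,g)$ on $U_i(s)$ and the remaining mass on $D_i(s)$. Consider the program
$$
\begin{aligned}
\max_{x\ge0}\quad&\sum_{i,t,s,g}A_i(s,g)\,x_i(t,s,g)&&\textbf{(LP)}\\
\text{s.t.}\quad&\sum_g x_i(0,\bot,g)=1&&\forall i,\\
&\sum_g x_i(t,s,g)=\sum_{t'<t}\sum_{s'}x_i(t',s',t-t')\,P_i(s\mid s',t-t')&&\forall i,s,\ 1\le t\le T,\\
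&\sum_{i,s,g}x_i(t,s,g)\le1&&1\le t\le T.
\end{aligned}
$$
It has polynomial size. Let $x^*$ be an optimal solution and $\mathrm{LP}^*$ its value.

**Lemma 3.1.** $\mathrm{LP}^*\ge\mathrm{OPT}$.

The *virtual trajectory* of concept $i$ starts at $(t_0,s_0)=(0,\bot)$. Given $(t_k,s_k)$, draw a gap $g_k$ with probability proportional to $x_i^*(t_k,s_k,g_k)$, and set $t_{k+1}=t_k+g_k$. If $t_{k+1}=T+1$, stop and set $M_i=k$. Otherwise the $(k+1)$-st virtual answer is correct with probability $\rho(s_k,g_k)$, and $s_{k+1}$ is $U(s_k)$ or $D(s_k)$ accordingly.

The trajectory has $M_i$ reviews and value $V_i=\sum_{k=1}^{M_i}A(s_k,g_k)\le T$.

**Lemma 3.2.** *For each $1\le t\le T$, the expected number of concepts with a virtual review at time $t$ is at most one. Moreover, $\sum_i\mathbb E[M_i]\le T$ and $\sum_i\mathbb E[V_i]=\mathrm{LP}^*\le T^2$.*

### 3.2 Mirroring the Learner's Answers

Suppose a concept has virtual state $s$, true state $\sigma\succeq s$ and true gap $d$. Let $q\le\rho(\sigma,d)$. A *mirrored review with target $q$* reviews the concept and produces a virtual answer as follows. If the true answer is correct, the virtual answer is correct with probability $q/\rho(\sigma,d)$. If the true answer is wrong, so is the virtual one. By (M1), the target $q=\rho(s,g)$ is allowed whenever $d\le g$. The first review of a concept has target $0$ and is always allowed.

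A *refresh* is a review of a previously seen concept that leaves its virtual trajectory untouched.

**Lemma 3.3.** *Given the past, a mirrored review produces a correct virtual answer with probability $q$. It preserves the relation $\sigma\succeq s$. In a reinforcing instance, so does a refresh.*

For the analysis, give the $k$-th mirrored review of concept $i$ its own uniform variable $\xi_{i,k}\in[0,1]$. Declare the true answer correct if $\xi_{i,k}<\rho(\sigma,d)$, and the virtual answer correct if $\xi_{i,k}<q$. Each variable is used at most once, so the process has the law described above.

In both of our algorithms, the targets and virtual gaps of a concept depend only on its own virtual history and private coins. The virtual trajectories are therefore *independent*. They are also defined in full, even if the teacher stops following them.

## 4 Design and Analysis of the Near-Optimal Teacher

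### 4.1 The Algorithm and the Main Result

The algorithm takes $\delta\in(0,1/8]$ and positive integers $N$ and $L$. It mirrors at most $N$ reviews of each concept, at most $L$ of them at a time. Set
$$\beta=1-\delta,\qquad F=\big\lceil12(L+1)\delta^{-2}\ln n\big\rceil,\qquad W=\lceil4N/\delta\rceil,\qquad J=\lceil n/F\rceil .$$
The parameters are *admissible* if $5NF\le\delta^2T$ and one of the following holds:

- **Mode (a):** $L=N$ and $T\le n^2$.
- **Mode (b):** the instance is reinforcing and $L\ge1/\delta$.

**Assigning reviews to frames.** Time is divided into frames $0,1,2,\dots$, each normally lasting $F$ rounds. Concept $i$ draws a uniform offset $\omega_i\in\{0,\dots,W-1\}$. Its virtual reviews $k\le\min\{M_i,N\}$ are grouped into *blocks* and assigned to frames $f_k$. The first review opens a block in frame $f_1=\omega_i+\lfloor\beta t_1/F\rfloor$. Review $k+1$ is assigned right after review $k$, by one of three rules:

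- **Space.** If $\beta g_k\ge2F$, it opens a block in frame $f_k+\lfloor\beta g_k/F\rfloor-1$.
- **Join.** If $\beta g_k<2F$ and the current block has fewer than $L$ reviews, it joins that block.
- **Cut.** Otherwise, it opens a block in frame $f_k+1$.

A concept thus has at most one block per frame. No cuts occur in mode (a).

The *load* $X_f$ counts the reviews of active concepts assigned to frame $f$, plus one for each of their blocks in $f$ opened by a cut. Frame $f$ is *crowded* if $X_f>F$. Frames of negative index are not crowded.

> **Algorithm 1.** Solve (LP). Make each concept *active* independently with probability $1-4\delta$, and ignore the others. Assign the first review of each active concept with $M_i\ge1$. Then, for $f=0,1,2,\dots$:
>
> 1. Serve the blocks of frame $f$ one after another, each in consecutive rounds. Review $k+1$ of a concept is mirrored with target $\rho(s_k,g_k)$.
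> 2. If a block is about to open with review $k+1\ge2$ and the true gap exceeds $g_k$, first refresh the concept. This makes the true gap $1$.
> 3. If the frame has used fewer than $F$ rounds, idle until it has lasted $F$ rounds.
> 4. If frame $f-J$ was crowded, end the frame with a *sweep*: refresh every previously seen concept once, in the order of their latest blocks, oldest first.
>
> In mode (a), stop permanently if a refresh is ever required.

Every target is allowed, and by Lemma 3.3 the true states always dominate the virtual ones.

**Theorem 4.1.** *Let $\epsilon\in(0,1)$. For every monotone instance, a polynomial-time teacher has expected payoff at least*
$$(1-\epsilon)\,\mathrm{OPT}-O\big(\epsilon^{-2}\,T\sqrt{T\log n}\big).$$
*If the instance is reinforcing, a polynomial-time teacher has expected payoff at least*
$$(1-\epsilon)\,\mathrm{OPT}-O\big(\epsilon^{-5}\,T\log n\big).$$
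*The hidden constants are absolute.*

**Corollary 4.2.** *The optimal average recall can be attained in polynomial time up to an additive $O((T\log n/n^2)^{1/6})$ on monotone instances, and $O((\log n/n)^{1/6})$ on reinforcing instances. For every fixed $\epsilon>0$, it can be attained up to an additive $\epsilon$ in polynomial time on all reinforcing instances.*

**Remark 4.3.** For general monotone instances with $T=8n^2$, (LP) can overestimate the optimal average recall by $1/2-2/n$. See Appendix E.1.

### 4.2 Analysis of the Guarantee

Fix admissible parameters. In the analysis we let the process continue past round $T$.

**Crowded frames are rare.** Each assignment rule displaces a trajectory by less than two frames. The accumulated displacement is small compared with the range of the offset, so the capacity constraints of (LP) control the expected load.

**Lemma 4.4.** *Every assigned review satisfies $(f_k+1)F\le\beta t_k+\delta T$. In particular, only the first $\lfloor T/F\rfloor$ frames can contain blocks. Each frame is crowded with probability at most $n^{-3}$.*

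**Delays do not cascade.** A crowded frame makes reviews late. Late reviews need refreshes, which make further reviews late. The sweep ends this cycle. Call frame $f$ *calm* if none of the frames $f-J,\dots,f$ is crowded. Let $\Delta$ be the total number of rounds by which frames, including their sweeps, exceed length $F$.

**Lemma 4.5.** *In mode (b), every calm frame lasts exactly $F$ rounds, and $\Delta$ is at most $6nL$ times the number of crowded frames. In mode (a), if no frame is crowded, the algorithm never stops and $\Delta=0$.*

**Recovering the virtual value.** Every virtual gap $g$ becomes a true interval of length at least $\beta g-3F$. Inequality (1) turns this into a bound on the payoff.

**Lemma 4.6.** *If the algorithm never stops, its payoff in the first $T+\Delta$ rounds is at least*
$$\Pi=\sum_{i\text{ active}}\Big(\beta V_i-3FM_i-\frac TN M_i\Big).$$

Appendix C combines these lemmas to prove Theorem 4.1.

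## 5 A Constant Approximation for Exponential Forgetting

We now allow both harmful wrong answers and an arbitrary horizon. Let the instance be exponential. For a state with $p=p(s)<1$ and a gap $g$, put $\kappa=p^{g-1}$, with $0^0=1$. Then
$$\rho(s,g)=\kappa\,p,\qquad A(s,g)=\kappa\,p+(1-\kappa)\frac p{1-p}.\tag{2}$$
In both its success probability and its payoff, the gap $g$ is a mixture of the gap $1$ and an infinite gap. We replace the infinite gap by a rest of at least
$$G(s)=\max\big\{1,\lceil p/(1-p)\rceil\big\}$$
rounds, where $G(s)=\infty$ if $p=1$. The review after a rest has target $0$, so it can be postponed freely.

> **Algorithm 2.** Solve (LP). Make each concept active independently with probability $1/2$. Each active concept with $M_i\ge1$ starts *ready*, with a counter $c=0$.
>
> In each round, if a concept is *drilling*, give it a mirrored review with target $p(s)$, where $s$ is its virtual state. Otherwise, if some concept is ready, give one such concept a mirrored review with target $0$.
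>
> After the $k$-th review of a concept, draw $g_k$ and apply the first rule that fits:
>
> 1. If $c+G(s_k)\ge T$, set $\lambda_k=T-c$ and retire the concept.
> 2. If $k=M_i$, set $\lambda_k=G(s_k)$ and retire the concept.
> 3. With probability $p(s_k)^{g_k-1}$, set $\lambda_k=1$ and let the concept drill in the next round. Otherwise set $\lambda_k=G(s_k)$ and let it rest, becoming ready $\lambda_k$ rounds after this review.
>
> Then add $\lambda_k$ to $c$.

Only the concept reviewed in the previous round can be drilling, so drills always have true gap $1$. By (2), the virtual trajectories have the law of Section 3. After rule 1, we complete the trajectory by direct sampling.

**Theorem 5.1.** *On every monotone exponential instance, Algorithm 2 has expected payoff at least*
$$\Big(1-\frac1e\Big)\Big(\frac{\mathrm{OPT}}8-\frac T2\Big)\ \ge\ \frac{\mathrm{OPT}}{13}-\frac T3.$$
*If $p(s)\ge1/2$ for all reachable $s\ne\bot$, its expected payoff is at least $\frac3{64}\mathrm{OPT}$.*

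Call the $\lambda_k$ rounds starting at review $k$ a *stretch*. The counter is below $T$ whenever a rule is applied, so $1\le\lambda_k\le G(s_k)$. Let $R_i=\sum_k\lambda_k\le T$ be the total length of the stretches that concept $i$ would have if it were served until retirement. This depends only on the concept's own randomness, excluding its activation coin.

The proof shows that recall is high during stretches, that stretches are long, and that enough of them fit in the horizon.

**Lemma 5.2.** *For $1\le j\le G(s)$, we have $A(s,j)\ge(1-1/e)(j-1)$. If $p(s)\ge1/2$, then also $A(s,j)\ge3j/8$.*

**Lemma 5.3.** $\mathbb E[R_i]\ge\mathbb E[V_i]/2$.

**Lemma 5.4.** *Let $Q_i$ be the sum of $M_j$ over the active concepts $j\ne i$. If $i$ is active, at least $R_i(1-Q_i/T)$ of the first $T$ rounds lie in its stretches.*

## Conclusion and Further Directions

For reinforcing memory models, the optimal average recall can be approached to any fixed additive accuracy in polynomial time. The same algorithm is asymptotically optimal for all monotone models when $T=o(n^2/\log n)$. Three questions remain.

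- For HLR with $b<0$ and longer horizons, we obtain only a constant factor. Is there an approximation scheme?
- The second bound of Theorem 4.1 gives a ratio of $1-o(1)$ when $\mathrm{OPT}=\omega(T\log n)$. We do not give a multiplicative scheme for smaller optima.
- Our results exclude HLR with $b>a$, and models in which a longer gap increases the benefit of a review [PA05]. Early reviews can hurt in these models, so a different rounding is needed.

## A Background and Related Work

The closest work is [HCM+19], whose objective we use. Novikoff et al. [NKS12] study the feasibility of deterministic spacing constraints. Reddy et al. [RLBJ16] optimize a heuristic approximation of a queueing model of the Leitner system. Tabibian et al. [TUD+19] solve a continuous-time control problem that penalizes the rate of reviewing, in place of a hard shared capacity.

Our problem is a restless bandit with one activation per round, and (LP) is a finite-horizon form of Whittle's relaxation [Whi88]. Standard asymptotic optimality results [WW90, BS20, HXCW23] let the number of activations per round grow with the number of arms, so they do not apply here. Approximations with a single activation are known for monotone bandits [GMS10], recharging bandits [KI18] and monotone last switch dependent bandits [FGPZ23]. Those models do not cover arms that earn payoff while passive and whose lasting progress is endangered by waiting.

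Several of our tools are known. Foussoul et al. [FGPZ23] use an LP indexed by intervals, and mirror independent virtual states that the true states dominate. Virtual processes also appear in [HXCW23, BDP+25, HW25]. Random offsets and frames go back to Leighton, Maggs and Rao [LMR94]. Subsampling an LP solution is standard in stochastic knapsack problems [GKMR11], and Lemma 5.4 is a list-scheduling argument in the style of Graham [Gra66].

## B The Relaxation: Omitted Proofs

**Proof of Lemma 3.1.** Fix a teacher, and let $x_i(t,s,g)$ be the probability that concept $i$ has the review interval $(t,s,g)$. Each concept has exactly one initial interval, and each round has at most one review. This gives the first and third constraints.

For $t\le T$, the occurrence of the interval $(t',s',t-t')$ is determined before the answer of round $t$ is drawn. Conditioned on it, the new state has law $P_i(\cdot\mid s',t-t')$. This gives the second constraint.

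Finally, an interval $(t,s,g)$ contributes exactly $A_i(s,g)$ in rounds $t,\dots,t+g-1$. So the objective equals the teacher's expected payoff. ∎

**Proof of Lemma 3.2.** We show by induction on $t$ that the trajectory contains $(t,s,g)$ with probability $x_i^*(t,s,g)$. For $t=0$ this is the first constraint. For $t\ge1$, the induction hypothesis and the second constraint show that $(t,s)$ is reached with probability $\sum_gx_i^*(t,s,g)$. The gap is then drawn proportionally to $x_i^*(t,s,\cdot)$.

The third constraint now bounds the expected number of reviews at each time, and summing over $t$ gives $\sum_i\mathbb E[M_i]\le T$. The objective equals $\sum_i\mathbb E[V_i]$. Since $V_i\le TM_i$, it is at most $T^2$. ∎

**Proof of Lemma 3.3.** The probability is $q$ by construction. The new pair of true and virtual states is $(U(\sigma),U(s))$, $(U(\sigma),D(s))$ or $(D(\sigma),D(s))$. By (M2), we have $U(\sigma)\succeq U(s)\succeq D(s)$ and $D(\sigma)\succeq D(s)$. For a refresh in a reinforcing instance, $U(\sigma)\succeq D(\sigma)\succeq\sigma\succeq s$. ∎

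## C The Near-Optimal Teacher: Omitted Proofs

**Proof of Lemma 4.4.** Let $e_k=f_k-\omega_i-\beta t_k/F$, so that $|e_1|<1$. Write $y=\beta g_k/F$. The increment $e_{k+1}-e_k$ is $\lfloor y\rfloor-1-y$ under Space, $-y$ under Join, and $1-y$ under Cut. In the last two cases $0<y<2$. Each increment therefore has absolute value below $2$, and
$$|f_k-\omega_i-\beta t_k/F|\le2N.\tag{3}$$
Since $W+2N\le5N/\delta$, admissibility gives
$$(f_k+1)F\le\beta t_k+(W+2N)F\le\beta t_k+\delta T\le T.$$

Now fix a frame $f$. The number $f_k-\omega_i$ depends only on the virtual trajectory. Given the trajectory, review $k$ is thus assigned to $f$ with probability at most $1/W$. By (3), this probability is zero unless
$$\beta t_k/F\in[\,f-W+1-2N,\ f+2N\,].$$
At most $(W+4N)F/\beta$ integers $t_k$ satisfy this condition. By Lemma 3.2, the expected number of reviews of active concepts assigned to $f$ is at most
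$$m=(1-4\delta)\frac{(W+4N)F}{\beta W}\le\frac{(1-4\delta)(1+\delta)}{1-\delta}\,F.$$

Cuts occur only in mode (b). A block opened by a cut in frame $f$ follows $L\ge1/\delta$ reviews of the same concept in frame $f-1$. The expected number of such blocks is therefore at most $\delta m$. As $(1-4\delta)(1+\delta)^2\le(1-\delta)^2$, we obtain $\mathbb E[X_f]\le(1-\delta)F$.

The load $X_f$ is a sum of independent contributions in $[0,L+1]$, one per concept. For such a sum with mean at most $\mu$, the Chernoff bound states that
$$\Pr[X_f\ge(1+\delta)\mu]\le\exp\Big(-\frac{\delta^2\mu}{3(L+1)}\Big).$$
Taking $\mu=(1-\delta)F$ gives $\Pr[X_f>F]\le\exp(-4(1-\delta)\ln n)\le n^{-3}$. ∎

**Proof of Lemma 4.5.** We show by induction on $f$ that in a calm frame $f$, no block opened by Space needs a refresh. It follows that the frame performs at most $X_f\le F$ reviews. It has no sweep, so it lasts exactly $F$ rounds.

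Let $h,\dots,f$ be the maximal run of calm frames ending at $f$. By induction, frames $h,\dots,f-1$ last $F$ rounds each. Consider a concept whose latest block before $f$ lies in frame $e$. We claim that
$$\text{it was reviewed during the last }(f-e)F\text{ rounds before frame }f.\tag{4}$$

This is clear if $e\ge h$. Suppose $e<h$. Frame $h$ is calm and frame $h-1$ is not, so frame $h-1-J$ is crowded. Hence frame $h-1$ ended with a sweep. Let $K$ be the number of concepts with a block in frames $e,\dots,h-1$. By the order of the sweep, our concept was reviewed in its last $K$ rounds. There are two cases:

- If $h-e\le J$, none of these frames is crowded, so $K\le(h-e)F$.
- If $h-e>J$, then $K\le n\le JF\le(h-e)F$.

Adding the $(f-h)F$ rounds of frames $h,\dots,f-1$ proves (4).

Now take the blocks of frame $f$ in order. As long as no block opened by Space has needed a refresh, the next block starts within the first $X_f\le F$ rounds of the frame. Suppose it was opened by Space with virtual gap $g$, so that $f-e=\lfloor\beta g/F\rfloor-1$. By (4), its true gap is less than $(f-e+1)F\le g$. It needs no refresh, which completes the induction.

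In mode (a) there are no cuts. If no frame is crowded, all frames are calm, and no refresh is ever required.

It remains to bound $\Delta$ in mode (b). Apart from sweeps, a crowded frame has at most $n(L+1)$ reviews. Any other frame has at most $2F$, since each block has at most one refresh. Charge to each crowded frame its own excess, the excess of the uncrowded frames among the next $J$, and the sweep it triggers. This covers all of $\Delta$, and each charge is at most
$$n(L+1)+JF+n\le n(L+3)+F.$$
A crowded frame satisfies $F<X_f\le n(L+1)$, so the charge is at most $n(2L+4)\le6nL$. ∎

**Proof of Lemma 4.6.** Fix an active concept $i$. If $M_i=0$ or $M_i>N$, its term in $\Pi$ is nonpositive. So let $1\le M=M_i\le N$. Let $u_k$ be the round of its $k$-th mirrored review, put $u_{M+1}=T+\Delta+1$, and let $d_k=u_{k+1}-u_k$.

We claim that $d_k\ge\beta g_k-3F$ for all $1\le k\le M$. Under Join and Cut the right side is negative. Under Space, there are $\lfloor\beta g_k/F\rfloor-2$ complete frames between the two reviews, each lasting at least $F$ rounds. For $k=M$, Lemma 4.4 gives $u_M\le\beta t_M+\delta T+\Delta$, and so $d_M\ge\beta(T+1-t_M)=\beta g_M$.

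For $1\le j\le d_k$, consider the end of round $u_k+j-1$. The true state dominates $s_k$ by Lemma 3.3, and the last review was in round $u_k$ or later. By (M1), the concept earns at least $\rho(s_k,j)$ in this round. By (1), its total payoff is at least
$$\sum_{k=1}^MA(s_k,d_k)\ge\sum_{k=1}^M\big(\beta A(s_k,g_k)-3F\big)=\beta V_i-3FM_i.\qquad∎$$

**Proof of Theorem 4.1.** First fix admissible parameters.

In mode (a), some frame is crowded with probability at most $Tn^{-3}\le1/n$. If none is, the payoff is at least $\Pi$. Otherwise it is at least $0\ge\Pi-nT$.

In mode (b), each round earns at most $n$, so the payoff in the first $T$ rounds is at least $\Pi-n\Delta$. Lemmas 4.4 and 4.5 give $\mathbb E[n\Delta]\le6n^2L\cdot(T/F)\,n^{-3}\le T$.

In both modes the expected payoff is at least $\mathbb E[\Pi]-T$. By Lemmas 3.1 and 3.2, this is at least
$$(1-5\delta)\,\mathrm{OPT}-4FT-T^2/N.\tag{5}$$
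We now set $\delta=\epsilon/8$ and choose $N$ and $L$.

*Monotone instances.* Let $\nu=\delta^2\sqrt{T/(125\ln n)}$. If $T>n^2$, then $\mathrm{OPT}\le nT\le T\sqrt T$. If $\nu<1$, then $\mathrm{OPT}\le T^2/\nu$. In either case the claim holds for any teacher.

Otherwise take $L=N=\lfloor\nu\rfloor\ge\nu/2$. Then $F\le25N\delta^{-2}\ln n$, so $5NF\le\delta^2T$ and mode (a) applies. Both $FT$ and $T^2/N$ are $O(\delta^{-2}T\sqrt{T\log n})$, and (5) gives the claim.

*Reinforcing instances.* Take $L=\lceil1/\delta\rceil$, so that $F=O(\delta^{-3}\log n)$. Let $\nu=\delta^2T/(5F)$, so that $T^2/\nu=O(\delta^{-5}T\log n)$. If $\nu<1$, the claim again holds for any teacher. Otherwise $N=\lfloor\nu\rfloor\ge\nu/2$ is admissible in mode (b), and (5) gives the claim. ∎

**Proof of Corollary 4.2.** Divide the bounds of Theorem 4.1 by $nT$ and use $\mathrm{OPT}\le nT$. Take $\epsilon=(T\log n/n^2)^{1/6}$ in the first bound and $\epsilon=(\log n/n)^{1/6}$ in the second. If the chosen value is at least $1$, there is nothing to prove.

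For the last claim, the second error is at most the prescribed accuracy once $n$ exceeds a constant $n_0$ depending only on that accuracy. For $n\le n_0$, solve the joint problem exactly by backward induction. If each concept has at most $S$ listed states, there are at most $(S(T+1))^{n_0}$ joint states per round. ∎

## D Exponential Forgetting: Omitted Proofs

**Proof of Lemma 5.2.** Write $G=G(s)$. Both claims are immediate if $G=1$ or $p=1$. Otherwise $p/(1-p)>G-1$, so $p>1-1/G$. By concavity,
$$\frac{A(s,j)}j\ge\frac{A(s,G)}G\ge\Big(1-\frac1G\Big)\Big(1-\Big(1-\frac1G\Big)^G\Big).$$
The right side is at least $(1-1/G)(1-1/e)$, and $j(1-1/G)\ge j-1$. This proves the first claim. The right side equals $3/8$ for $G=2$, and is at least $\frac23(1-1/e)>3/8$ for $G\ge3$. This proves the second. ∎

**Proof of Lemma 5.3.** Let $\tau$ be the index at which rule 1 is applied, with $\tau=\infty$ if it never is. The event $\{k<\tau,\ k\le M_i\}$ is determined by the concept's history up to the draw of $g_k$, before the lottery of rule 3. Condition on such a history.

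Under rule 2, $\lambda_k=G(s_k)\ge p/(1-p)\ge A(s_k,g_k)$. Under rule 3, the conditional mean of $\lambda_k$ is $\kappa+(1-\kappa)G(s_k)$, which is at least $A(s_k,g_k)$ by (2). Summing over $k$,
$$\mathbb E\Big[\sum_{k<\tau,\ k\le M_i}A(s_k,g_k)\Big]\le\mathbb E[R_i].$$
If $\tau<\infty$, then $R_i=T\ge V_i$. So the remaining terms of $V_i$ always sum to at most $R_i$. Adding the two bounds gives $\mathbb E[V_i]\le2\,\mathbb E[R_i]$. ∎

**Proof of Lemma 5.4.** The stretches of concept $i$ are disjoint. If all of them are completed by round $T$, they cover $R_i$ rounds.

Otherwise, in each of the first $T$ rounds that lies outside its stretches, concept $i$ is ready and is not served. Another concept is reviewed in each such round, so there are at most $Q_i$ of them. The stretches then cover at least $\max\{T-Q_i,0\}$ rounds. Since $R_i\le T$, both counts are at least $R_i(1-Q_i/T)$. ∎

**Proof of Theorem 5.1.** Let $C_i$ be the number of the first $T$ rounds that lie in stretches of concept $i$, with $C_i=0$ if $i$ is inactive. The activation of $i$ and the variables $R_i$ and $Q_i$ are mutually independent. Also $\mathbb E[Q_i]\le T/2$ by Lemma 3.2. Lemmas 5.3 and 5.4 give
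$$\sum_i\mathbb E[C_i]\ge\sum_i\frac12\cdot\frac12\cdot\mathbb E[R_i]\ge\frac{\mathrm{LP}^*}8\ge\frac{\mathrm{OPT}}8.$$

By Lemma 3.3, the first $j$ rounds of stretch $k$ earn at least $A(s_k,j)$. An active concept has at most $M_i$ stretches, so by Lemma 5.2 it earns at least $(1-1/e)(C_i-M_i)$. The sum of $M_i$ over active concepts has mean at most $T/2$, which proves the first bound.

If $p(s)\ge1/2$ in all reachable states other than $\bot$, concept $i$ earns at least $3C_i/8$. This proves the second bound. ∎

## E Additional Remarks

### E.1 Tightness of the Horizon Threshold

Let $T=8n^2$. Every concept has states $1\prec2\prec\dots\prec2n$, besides $\bot$. The first review and every wrong answer lead to state $1$, and $U(j)=\min\{j+1,2n\}$. Let $\rho(j,g)=\mathbf 1[g=1]$ for $j<2n$, and $\rho(2n,g)=\mathbf 1[g\le2n]$. This instance is monotone.

Start each concept at a uniform time in $\{1,\dots,4n^2\}$. Review it in $2n$ consecutive rounds, and then once every $2n$ rounds. Each of these two phases uses a given round with probability at most $1/(2n)$, so this defines a feasible solution of (LP). Recall equals $1$ from the start time onward. Hence $\mathrm{LP}^*\ge nT/2$.

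Now consider a true teacher. Call a concept *retained* if it is in state $2n$ with positive recall. To become retained, a concept must be reviewed in $2n$ consecutive rounds, after which every other concept has recall zero. So at most one concept is retained at any time. The only other concept that can earn payoff in a round is the one being reviewed. Hence $\mathrm{OPT}\le2T$.

### E.2 The Greedy Teacher Has No Constant Guarantee

The greedy teacher of [HCM+19] reviews the concept that most increases the expected payoff, computed as if no further reviews will follow. Consider the following HLR instance with $T\ge4n$.

- Two *decoys* have half-life $2$ and $a=b=0$.
- The other $n-2$ concepts have half-life $1$ after their first review, and $a=b=\log_2T$.

The instance is reinforcing, and all its half-lives are at least one.

Suppose $r\ge6$ rounds remain. The first review of a non-decoy gains $\sum_{j\le r}2^{-j}<1$. One of the decoys is unseen or has gap at least $2$. With $p=2^{-1/2}$, reviewing it gains at least
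$$(1-p^2)\sum_{j=1}^rp^j=p(1+p)(1-p^r)\ge\tfrac78\,p(1+p)>1.$$
So the greedy teacher reviews only decoys until the last five rounds, and it earns at most $2T+15$.

Reviewing each non-decoy twice takes at most $T/2$ rounds and gives each of them half-life $T$. Their recall then stays at least $1/2$, so $\mathrm{OPT}\ge(n-2)T/4$. The greedy teacher therefore obtains an $O(1/n)$ fraction of the optimum, while Theorem 4.1 gives a $1-o(1)$ fraction on the same instances.
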